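# One Convex-Gradient Map versus Two for Sinkhorn Distributionally Robust Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu and Wang generate the least-favorable distributions of Sinkhorn distributionally robust hypothesis testing (SDRHT) by applying the gradient of one Hyper Input Convex Neural Network (HyCNN) to an isotropic Gaussian mixture. We ask how small this network can be.

We first give instances with one null sample, $n$ alternative samples, dimension $O(\log^3 n)$ and small entropic regularization. On these, Wasserstein error of order $1/\log n$ requires $\Omega(n/\log^4 n)$ neurons, at any depth and with any weights, while $2n$ neurons suffice.

The obstruction disappears if the source is first multiplied by a diagonal matrix, which is itself a convex-gradient map. The resulting two-block flows solve the same instances with $O(\sqrt n\log^3 n)$ neurons. They simulate, with polynomial overhead, every bounded ReLU or threshold generator driven by random bits. For soft-constrained SDRHT with quadratic cost and exponential loss, they also generate the least-favorable distributions in total variation. The size is then polynomial in the sample size, the dimension, the inverse accuracy, and a bound on the normalized data and penalty parameters. These upper bounds are existence results and place no limit on weights or conditioning.

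## 1 Introduction

Robust tests are usually built from a pair of least-favorable distributions (LFDs). When ambiguity is measured by the Sinkhorn discrepancy [2, 3], the LFDs have densities, so their likelihood ratio can classify unseen points. Zhang, Liu and Wang [1] learn each LFD as the image of a kernel-smoothed empirical distribution under the gradient of a HyCNN [4]. They choose one map per hypothesis, rather than a composition of maps as in [5].

By Brenier's theorem, one map suffices when size is no object. The available size bounds, however, are exponential in the dimension $d$. In [1], $O(\delta^{-d})$ neurons approximate a Lipschitz convex potential within $\delta$ on a bounded set, and the generated distributions converge weakly, with no rate. Weak universality goes back to [6]. The quantitative results in [7, 8] spend one affine piece on each atom or net point. This leaves two questions. Can depth beat that count? Can a small network approximate an LFD in total variation, as a likelihood-ratio test requires?

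Lower bounds for input convex networks are known for exact or worst-case approximation of support functions, through extension complexity [9] and tropical circuits [10]. They do not directly apply to a generator, which need only be accurate on most inputs. Closest to our lower bound are the arguments of Fawzi [11] and Song and Parrilo [12]. These bound the low-degree part of each factor of a slack function, and [12] also treats approximation in Gaussian width.

The contributions are as follows.

- **Lower bound for one map.** We bound the size of any HyCNN that generates a finitely supported target in terms of the mass the target puts on spherical caps. On suitable high-dimensional SDRHT instances, one neuron per atom is optimal up to logarithmic factors.

- **Simulation by two maps.** After a diagonal rescaling of the source, a HyCNN gradient simulates any bounded ReLU or threshold generator driven by random bits. For arbitrary targets on a cube of fixed dimension $d\ge2$, it reaches Wasserstein error $\delta$ with $O(\delta^{-d/2})$ neurons.

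- **Polynomial size for SDRHT.** The rescaled architecture generates the LFDs in total variation, with size polynomial in the parameters listed in Theorem 4.

The construction uses several known ideas. Brenier maps for strongly anisotropic costs approach triangular maps [13]. Sums of sigmoids parameterize autoregressive flows [14]. Neural networks are differences of convex networks [15]. Ill-conditioning makes affine coupling flows universal [16], and unconstrained ReLU generators attain the exponent $d/2$ [17]. The new point is that the convexity constraint on the network then costs only a polynomial factor, and sometimes only a constant.

Section 2 fixes the model. Sections 3 and 4 treat one and two maps, Section 5 applies the results to SDRHT, and Section 6 discusses limitations. The proofs are in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $W_2$ for the quadratic Wasserstein distance, and $z_{<j}=(z_1,\dots,z_{j-1})$. The standard Gaussian measure is $\gamma$, with density $\phi$. The softplus is $\rho(t)=\log(1+e^t)$, and $\varsigma=\rho'$ is the sigmoid. The letters $c,C$ denote positive absolute constants.

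## 2 SDRHT and Convex-Gradient Flows

For $k\in\{0,1\}$, let $\widehat{\mathbb P}_k$ be the empirical distribution of $x_{k,1},\dots,x_{k,n_k}\in\mathbb R^d$. With quadratic cost and Lebesgue reference measure, the Sinkhorn discrepancy is

$$\mathcal S_\epsilon(\widehat{\mathbb P},\mathbb Q)=\inf_{\pi}\Big\{\mathbb E_\pi\tfrac12|x-z|^2+\epsilon\,\mathcal D_{\rm KL}(\pi\,\|\,\widehat{\mathbb P}\otimes{\rm Leb})\Big\},$$

where $\pi$ ranges over couplings of $\widehat{\mathbb P}$ and $\mathbb Q$. For the exponential loss and penalties $\lambda_k>0$, the soft-constrained problem of [1] has the form

$$\max_{\mathbb P_0,\mathbb P_1}\ 2\int\sqrt{{\rm d}\mathbb P_0\,{\rm d}\mathbb P_1}-\sum_k\lambda_k\mathcal S_\epsilon(\widehat{\mathbb P}_k,\mathbb P_k).\tag{1}$$

Its maximizer $(\mathbb P_0^\star,\mathbb P_1^\star)$ is unique (Lemma 4). The source from which $\mathbb P_k^\star$ is generated is $\mathbb P_k^\epsilon=n_k^{-1}\sum_i\mathcal N(x_{k,i},\epsilon I)$.

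A HyCNN $H$ has $L\ge1$ layers of width $h$, and its **size** is $N=Lh$. Each neuron computes $\bar\sigma(a,b)$. Here $a$ and $b$ are each a nonnegative combination of the previous layer plus an affine function of the input. The output has the same form as $a$.

We allow every activation $\bar\sigma(a,b)=b+\chi(a-b)$ with $\chi$ convex, nondecreasing and 1-Lipschitz. This covers maxout, smooth maxout, and ordinary ReLU or softplus input convex networks. A *smooth* HyCNN uses $\bar\sigma(a,b)=\log(e^a+e^b)$. Other smoothing temperatures give the same class after rescaling the weights.

**Definition 1 (Flows).** A *one-block flow* is $T(z)=\nabla H(z)+\alpha z$, with $H$ a HyCNN and $\alpha\ge0$. A *two-block flow* is

$$T(z)=\nabla H(Az)+\alpha Az,$$

with $H$ a smooth HyCNN, $\alpha>0$, and $A$ a positive diagonal matrix. The size of a flow is the size of $H$. ◇

One-block flows include the generators of [1]. A two-block flow is a diffeomorphism, and its log-density formula differs from that of [1] only through the fixed matrix $A$.

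The first block $z\mapsto Az$ is the gradient of a convex quadratic. It is also the $C^1_{\rm loc}$ limit, as $\eta\to0$, of the $d$-neuron one-block flows $z_j\mapsto(2A_{jj}/\eta)\tanh(\eta z_j/2)+\eta z_j$. Our upper bounds have enough slack to survive this replacement, so they also hold for a composition of two maps of the kind used in [1].

## 3 A Lower Bound for One-Block Flows

For a distribution $\nu$ on $\mathbb R^d\setminus\{0\}$, define

$${\rm cap}_\nu(t)=\sup_{|\theta|=1}\nu\{y:\langle\theta,y\rangle\ge t|y|\}.$$

**Theorem 1 (Size of One-Block Flows).** *Let $M\ge3$, $\ell=\log M$ and $d\ge C\ell$. Let $\nu$ be supported on at most $M$ points with $1/4\le|y|\le2$. If a one-block flow $T$ of size $N$ satisfies $W_2(T_\#\mathbb P_0^\epsilon,\nu)\le\sqrt{\ell/d}$, then*

$$N\ \ge\ \frac{c}{n_0\,\ell^2\,{\rm cap}_\nu(c/\ell)} .$$

The proof is in Appendix A.1. It shows that the directions of most outputs lie in $O(N\ell^2)$ caps determined by the network. No assumption is made on the depth, the weights, $\alpha$ or $\epsilon$.

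The same argument shows that the convex hull of $n$ random vertices of the cube in dimension $C\log^3n$ has extension complexity $\Omega(n/\log^4 n)$ with high probability (Remark 1). For comparison, Kwan, Sauermann and Zhao [18] obtain $n^{1-o(1)}$ in dimension $\exp(O(\sqrt{\log n}\log\log n))$.

## 4 Representation Power of Two-Block Flows

A *gate network* is a feedforward network with arbitrary real weights and skip connections. Each gate applies a ReLU or the threshold $\mathbf 1\{t>0\}$ to an affine function of the inputs and earlier gates. The outputs are affine functions of the same kind. Boolean circuits are a special case. The network is *regular* if, for almost every input, no threshold gate has argument zero.

**Proposition 1 (Triangular Maps).** *Let $G:\mathbb R^d\to\mathbb R^d$ have coordinates*

$$G_j(z)=b_j+\sum_i w_{ji}\,\varsigma\big(a_{ji}z_j+g_{ji}(z_{<j})\big),\qquad w_{ji},a_{ji}>0,\tag{2}$$

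*with $K$ sigmoids in total. Suppose the $g_{ji}$ are outputs of a regular gate network with $s$ gates and depth $D$, in which $g_{ji}$ is connected only to the inputs $z_{<j}$. Then there are two-block flows $T_m$ of depth $D+1$ and width $O(s+K)$ such that*

*(I) $T_m\to G$ in $L^2(\mathbb P_k^\epsilon)$;*

*(II) $T_m\to G$ and $\det\nabla T_m\to\prod_j\partial_jG_j$ almost everywhere.*

The proof is in Appendix A.2. The functions $g_{ji}$ need not be convex or even continuous. The matrix $A$ suppresses the large gradients created when they are made convex.

**Theorem 2 (Simulation).** *Let $\nu$ be supported in $[-1,1]^d$, let $\delta\in(0,1)$, and suppose the centers of $\mathbb P_0^\epsilon$ have norm at most $R\sqrt\epsilon$, with $R\ge2$. There is a two-block flow $T$ with $W_2(T_\#\mathbb P_0^\epsilon,\nu)\le\delta$ whose size is*

*(I) polynomial in $s$, $d$, $1/\delta$ and $\log R$, if $\nu$ is the output law of a gate network with $s$ gates applied to at most $s$ independent fair bits;*

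*(II) $O(d\sqrt M+1/\delta)$, if $\nu$ has at most $M$ atoms;*

*(III) $O\big(d\,(C\sqrt d/\delta)^{d/2}\big)$ for every $\nu$, if $d\ge2$.*

*In (II) and (III) the depth is constant.*

The proof is in Appendix A.3. By (I), two blocks match every bounded polynomial-time sampler up to polynomial overhead.

## 5 Generating Least-Favorable Distributions

We first show that the gap between one and two blocks occurs for actual solutions of (1). Take points $y_1,\dots,y_n\in\{\pm d^{-1/2}\}^d$. Let the null sample be the single point $0$, let the alternative samples be $2y_1,\dots,2y_n$, and set $\lambda_0=\lambda_1=5/4$. Put $\ell=\log(2n)$. Let $N_1$ and $N_2$ be the least sizes of one-block and two-block flows with

$$W_2(T_\#\mathbb P_0^\epsilon,\mathbb P_0^\star)\le\delta_0:=\tfrac12\sqrt{\ell/d}.$$

We use two choices of points: independent uniform points, and the *dual BCH points*. For the latter, $d+1$ is a power of two and $n=(d+1)^r$. The points are indexed by $a\in\mathbb F_{d+1}^r$ and their coordinates by $x\in\mathbb F_{d+1}\setminus\{0\}$:

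$$y(a)_x=d^{-1/2}(-1)^{{\rm Tr}(a_1x+a_2x^3+\dots+a_rx^{2r-1})}.$$

For uniform $a$ and $2r<d$, any $2r$ coordinates are independent and symmetric [19].

**Theorem 3 (Separation for LFDs).** *The following hold for all sufficiently small $\epsilon$, depending on the points.*

*(I) Let $n\ge2$ and $d=\lceil C\ell^3\rceil$, with $C$ a sufficiently large absolute constant. For independent uniform points, with probability at least $1-1/n$,*

$$c\,n/\ell^4\le N_1\le2n,\qquad N_2=O(\sqrt n\,\ell^3).$$

*(II) For the dual BCH points with $d\ge C$ and $1\le r\le d^{1/3}$,*

$$\frac c{\ell^2}\Big(\frac{c\,d}{r^3\log^2d}\Big)^r\le N_1\le2n,\qquad N_2\le d^{\,C}.$$

*In particular, $N_1=n^{1-o(1)}$ when $r=d^{o(1)}$.*

The proof is in Appendix A.5. In (II) the data are explicit, and the gap is superpolynomial when $r\to\infty$ with $r=d^{o(1)}$. The next result applies to arbitrary data.

**Theorem 4 (Polynomial Size in Total Variation).** *Suppose $R\ge2$, all samples have norm at most $R\sqrt\epsilon$, and $1/R\le\lambda_k\epsilon\le R$ for both $k$. For each $k$ and $\delta\in(0,1)$, there is a two-block flow $T_k$ of size polynomial in $n_0+n_1$, $d$, $R$ and $1/\delta$ such that*

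$${\rm TV}\big((T_k)_\#\mathbb P_k^\epsilon,\ \mathbb P_k^\star\big)\le\delta .$$

The proof is in Appendix A.6. Consider the likelihood-ratio test formed from the two generated densities. Under $(\mathbb P_0^\star,\mathbb P_1^\star)$, the sum of its type-I and type-II errors is within $4\delta$ of the optimum. Indeed, switching between the two pairs of distributions changes that sum by at most $2\delta$ for every test.

## 6 Conclusions and Discussions

On the instances of Theorem 3(I), no choice of depth or weights lets a single HyCNN gradient use substantially fewer neurons than there are samples. One diagonal matrix removes this barrier. It also replaces the exponential size bound and weak convergence of [1] by polynomial size and convergence in total variation.

Several points remain open. The lower bound needs the error to be $O(\sqrt{\log M/d})$ and does not cover constant error. We do not prove that $\sqrt M$ is optimal for two blocks. Theorem 4 does not bound the worst-case surrogate risk of the generated detector. Finally, our matrices $A$ are very ill-conditioned, and we make no claim that training finds these networks.

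## References

[1] F. Zhang, T. Liu, J. Wang. Generative neural networks for Sinkhorn distributionally robust hypothesis testing. arXiv:2608.22746, 2026.

[2] J. Wang, R. Gao, Y. Xie. Sinkhorn distributionally robust optimization. *Operations Research*, 2025.

[3] J. Wang, Y. Xie. A data-driven approach to robust hypothesis testing using Sinkhorn uncertainty sets. *ISIT*, 2022.

[4] S. Hundrieser, I. Kong, J. Schmidt-Hieber. Hyper input convex neural networks for shape constrained learning and optimal transport. arXiv:2604.26942, 2026.

[5] C. Xu, J. Lee, X. Cheng, Y. Xie. Flow-based distributionally robust optimization. *IEEE J. Sel. Areas Inf. Theory*, 2024.

[6] C.-W. Huang, R. T. Q. Chen, C. Tsirigotis, A. Courville. Convex potential flows. *ICLR*, 2021.

[7] Y. Lu, J. Lu. A universal approximation theorem of deep neural networks for expressing probability distributions. *NeurIPS*, 2020.

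[8] Y. Park, Y. Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325, 2026.

[9] C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

[10] C. Hertrich, M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[11] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.*, 2021.

[12] D. Song, P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.

[13] G. Carlier, A. Galichon, F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 2010.

[14] C.-W. Huang, D. Krueger, A. Lacoste, A. Courville. Neural autoregressive flows. *ICML*, 2018.

[15] L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

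[16] F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. arXiv:2010.01155.

[17] Y. Yang, Z. Li, Y. Wang. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 2022.

[18] M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836.

[19] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[20] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

[21] L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

## Appendix A: Technical Analyses and Proofs

### A.1 Proof of Theorem 1

Let $Z\sim\gamma$. For a convex Lipschitz function $H$ and a point $x$ where it is differentiable, set

$$S_x(z)=H(z)-H(x)-\langle\nabla H(x),z-x\rangle\ge0 .$$

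A *chain* is the family of sets $\{s>t\}$, $t\in\mathbb R$, for a measurable function $s$. We say that $H$ *has $K$ chains* if there are $K$ fixed chains such that every $S_x$ equals $\int\mathbf 1_E\,m_x({\rm d}E)$ for a nonnegative measure $m_x$ on their members.

**Lemma 1.** *A HyCNN of size $N$ has $2N$ chains.*

*Proof.* Write neuron $v$ as $b_v+\chi(s_v)$, where $s_v=a_v-b_v$. Choose a subgradient $\theta_v\in[0,1]$ of $\chi$ at $s_v(x)$, and put

$$D_v(z)=\chi(s_v(z))-\chi(s_v(x))-\theta_v\big(s_v(z)-s_v(x)\big)\ge0.$$

The neuron equals $\theta_va_v+(1-\theta_v)b_v+D_v$ plus a constant. By induction over the layers, $H$ is an affine function plus a nonnegative combination of the $D_v$. All $D_v$ vanish at $x$, so the affine function is the tangent at $x$ and the combination is $S_x$.

Each $D_v$ is a nonnegative convex function of $s_v$ that vanishes at $s_v(x)$. Integrating its derivative outward from that point writes it as a nonnegative mixture of the indicators of $\{s_v>t\}$ and $\{-s_v>t\}$. ∎

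**Lemma 2 (Covering by Caps).** *Let $M\ge3$ and $\ell=\log M$. Suppose $H$ has $K$ chains, $1\le K\le2M$, and $\|\nabla H(Z)\|_{L^2}\le3$. There is a set $\Theta$ of at most $CK\ell^2$ unit vectors with the following property. If $e$ is a unit vector and*

$$\mathbb E S_x(Z)\le16\sqrt\ell,\qquad|\nabla H(x)|\le3,\qquad\langle e,\nabla H(x)\rangle\ge\tfrac3{16},$$

*then $\langle e,\theta\rangle\ge c/\ell$ for some $\theta\in\Theta$.*

*Proof.* Let $\bar y=\mathbb E\nabla H(Z)$, so $|\bar y|\le3$. For $\gamma(E)>0$ put $b(E)=-\mathbb E[Z\mid Z\in E]$. Jensen's inequality and $\mathbb Ee^{\langle u,Z\rangle}=e^{|u|^2/2}$ give

$$|b(E)|\le\sqrt{2\log(1/\gamma(E))}.\tag{3}$$

*Step 1: the directions.* Let $q=c_1/(M\ell^2)$ and $\eta=c_2/\ell$, for small constants $c_1,c_2$. In each chain, group the sets of measure at least $q$ into at most $C\ell^2$ classes, within which measures differ by a factor of at most $1+\eta$.

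If $E\subset E'$ lie in one class, then $p=\gamma(E'\setminus E)/\gamma(E')\le\eta$. By (3),

$$|b(E')-b(E)|=p\,|b(E'\setminus E)-b(E)|\le2p\sqrt{2\log\tfrac1{pq}}\le\frac1{512\sqrt\ell},\tag{4}$$

once $c_2$ is small in terms of $c_1$. Choose one set from each class. Let $\Theta$ contain the directions of the nonzero vectors $b(E)$ for these sets, together with the direction of $\bar y$ if $\bar y\ne0$.

*Step 2: finding a direction.* If $\langle e,\bar y\rangle\ge1/16$, the direction of $\bar y$ works. Otherwise, Gaussian integration by parts gives

$$\tfrac18\le\langle e,\nabla H(x)-\bar y\rangle=-\mathbb E[S_x(Z)\langle e,Z\rangle]=\int\gamma(E)\langle e,b(E)\rangle\,m_x({\rm d}E).\tag{5}$$

The Gaussian Poincaré inequality yields $\|S_x(Z)\|_{L^2}\le16\sqrt\ell+6\le22\sqrt\ell$. Let $U$ be the union of all chain members of measure less than $q$. The chains are nested, so $\gamma(U)\le2Mq$. These members contribute to (5) at most

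$$\mathbb E\big[S_x(Z)\mathbf 1_U(Z)|\langle e,Z\rangle|\big]\le22\sqrt\ell\cdot3^{1/4}(2Mq)^{1/4}\le\tfrac1{16},$$

by Hölder's inequality and the choice of $c_1$.

Since $\int\gamma(E)\,m_x({\rm d}E)=\mathbb ES_x(Z)\le16\sqrt\ell$, some $E$ with $\gamma(E)\ge q$ has $\langle e,b(E)\rangle\ge1/(256\sqrt\ell)$. By (4), the representative $E'$ of its class has $\langle e,b(E')\rangle\ge1/(512\sqrt\ell)$. By (3), $|b(E')|\le C\sqrt\ell$. Normalizing $b(E')$ proves the claim. ∎

*Proof of Theorem 1.* Since ${\rm cap}_\nu(t)\ge1/M$ for $t\le1$, we may assume $N\le M$. Couple $X\sim\mathbb P_0^\epsilon$ and $Y\sim\nu$ so that $\mathbb E|T(X)-Y|^2\le\ell/d$. Condition on a mixture component for which this inequality still holds. The law of $Y$ is now at most $n_0\nu$, and $X=x_{0,i}+\sqrt\epsilon Z$. Absorbing this affine change into $H$ and $\alpha$, we may write $T(X)=\nabla H(Z)+\alpha Z$, with $H$ of the same size.

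The Gaussian maximal inequality gives $\mathbb E\langle Z,Y\rangle\le2\sqrt{2\ell}$. Hence, by Cauchy–Schwarz,

$$\mathbb E\langle Z,\nabla H(Z)\rangle+\alpha d\le2\sqrt{2\ell}+\sqrt\ell\le4\sqrt\ell.$$

The first term on the left is the average of $\mathbb ES_x(Z)$ over $x\sim\gamma$, so it is nonnegative. Thus $\alpha\sqrt d\le4\sqrt{\ell/d}$, and for large $C$,

$$\|\nabla H(Z)-Y\|_{L^2}\le5\sqrt{\ell/d}\le\tfrac1{32}.$$

In particular $\|\nabla H(Z)\|_{L^2}\le3$. By Markov's inequality, with probability at least $1/2$ the realized value $x$ of $Z$ satisfies both $\mathbb ES_x\le16\sqrt\ell$ and $|\nabla H(x)-Y|\le1/16$. On this event Lemma 2 applies with $e=Y/|Y|$. Therefore

$$\tfrac12\le CN\ell^2\cdot n_0\,{\rm cap}_\nu(c/\ell).\qquad∎$$

**Lemma 3 (Cap Estimates).** *Let $\nu_*=n^{-1}\sum_i\delta_{y_i}$, $\ell=\log(2n)$ and $0<t\le1$.*

*(I) For independent uniform points and $d\ge64\ell/t^2$, we have ${\rm cap}_{\nu_*}(t)\le64/(t^2n)$ with probability at least $1-1/n$.*

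*(II) For the dual BCH points with $2r<d$, we have ${\rm cap}_{\nu_*}(t)\le(r/(dt^2))^r$.*

*Proof.* (I) Let $J=\lfloor64/t^2\rfloor+1$. Apply Hoeffding's inequality on a $1/2$-net of the sphere with at most $5^d$ points. A given sum of $J$ of the points then has norm at most $4\sqrt J+4J\sqrt{\ell/d}<tJ$, except with probability $5^de^{-2d-2J\ell}\le n^{-2J}$. By a union bound, with probability at least $1-n^{-J}$ no cap contains $J$ points.

(II) By $2r$-wise independence and Khintchine's inequality,

$$\mathbb E_{\nu_*}\langle\theta,y\rangle^{2r}\le(2r-1)!!\,d^{-r}\le(r/d)^r.$$

Apply Markov's inequality. ∎

**Remark 1 (Extension Complexity).** Suppose the convex hull of the $y_i$ is a projection of a polytope with $K\le n$ facets, and let $H$ be its support function. Linear programming duality [20] gives $H(z)-\langle y_i,z\rangle=\sum_{j\le K}a_j(z)b_{ji}$, with measurable $a_j\ge0$ and constants $b_{ji}\ge0$. So $H$ has $K$ chains. Each $y_i$ equals $\nabla H(x)$ for some $x$, and $\mathbb ES_x(Z)=\mathbb EH(Z)\le\sqrt{2\ell}$. For random points in dimension $C\ell^3$, Lemmas 2 and 3(I) therefore give $K\ge cn/\ell^4$ with probability at least $1-1/n$.

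### A.2 Proof of Proposition 1

**Step 1: smoothing the gates.** Replace each ReLU by $\rho(mt)/m$ and each threshold by $\rho(mt+1)-\rho(mt)$. By regularity and induction over the gates, the outputs converge almost everywhere as $m\to\infty$. The corresponding maps in (2) are uniformly bounded. They and their diagonal derivatives converge almost everywhere. It is therefore enough to treat a softplus network with at most $2s$ gates.

**Step 2: convex parts.** We represent every gate, up to a constant, as a difference of two smooth HyCNN neurons. Suppose this has been done for the earlier gates. Sorting coefficients by sign writes the argument of the next gate as $u^+-u^-$, where $u^\pm$ are nonnegative combinations of neurons plus affine functions. Then

$$\rho(u^+-u^-)=\bar\sigma(u^+,u^-)-\bar\sigma(u^-,u^-)+\log2 .$$

Earlier neurons are carried to later layers by $\bar\sigma(v,v)=v+\log2$. This gives $g_{ji}=g_{ji}^+-g_{ji}^-$ with depth $D$ and width $O(s)$, and both parts depend only on $z_{<j}$.

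**Step 3: rescaling.** One more layer computes

$$\psi_j(z)=b_jz_j+\sum_i\frac{w_{ji}}{a_{ji}}\,\bar\sigma\big(a_{ji}z_j+g_{ji}^+,\ g_{ji}^-\big).$$

The function $\psi_j$ depends only on $z_1,\dots,z_j$, and $\partial_j\psi_j=G_j$. For $\kappa>0$, set

$$A={\rm diag}(1,\kappa,\dots,\kappa^{d-1}),\qquad H(u)=\sum_j\kappa^{j-1}\psi_j(A^{-1}u).$$

Then $H$ is a smooth HyCNN of the stated dimensions, and

$$(\partial_jH)(Az)=G_j(z)+\sum_{i>j}\kappa^{i-j}\,\partial_j\psi_i(z).$$

A smooth HyCNN has bounded first and second derivatives. The last sum and its gradient therefore tend to zero uniformly as $\kappa\to0$. Also, $\nabla G$ is bounded and triangular.

For each $m$ in Step 1, choose $\kappa$ and $\alpha$ so small that the error in the map is at most $(1+|z|)/m$ and the error in the determinant is at most $1/m$. This proves (II). Dominated convergence gives (I). ∎

### A.3 Proof of Theorem 2

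**Reduction.** Partition $[-1,1]$ into $O(1/\delta)$ intervals of length at most $\delta/4$. Let $I_1<\dots<I_J$ be those charged by the first marginal of $\nu$, with masses $\pi_j$ and midpoints $c_j$. Choose $t_1<\dots<t_{J-1}$ dividing the $z_1$-axis into cells of source probabilities $\pi_1,\dots,\pi_J$. Let $\iota(z_1)$ be the index of the cell containing $z_1$.

It suffices to construct a regular gate network reading only $z_1$, with bounded outputs $g_2,\dots,g_d$, such that the law of $(c_\iota,g_2,\dots,g_d)$ is within $\delta/2$ of $\nu$ in $W_2$. Indeed, as $\eta\to0$, the following limits hold in $L^2$:

$$c_1+\sum_{j<J}(c_{j+1}-c_j)\,\varsigma\Big(\frac{z_1-t_j}{\eta}\Big)\to c_\iota,\qquad-\frac2\eta+\frac4\eta\,\varsigma(\eta^2z_j+\eta g_j)\to g_j .$$

The left sides have the form (2) with $K\le J+d$, so Proposition 1 applies.

**Part (II).** Let $m=\lceil\sqrt M\rceil$. Split atoms if necessary so that there are exactly $m^2$, all of positive mass. Sort them by first coordinate, and list them row by row as $y^{ab}$, $1\le a,b\le m$. Give them consecutive intervals of the $z_1$-axis with the correct probabilities. These intervals refine the cells. Let $t_{ab}$ be their left endpoints.

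The row indicators $r_a$ are obtained as differences of threshold gates. The column indicators $k_b$ are obtained as differences of the gates $\mathbf 1\{z_1>\sum_ar_at_{ab}\}$, $b\ge2$. Then

$$g_j=-1+\sum_a{\rm ReLU}\Big(\sum_bk_b\,(y_j^{ab}+1)-2(1-r_a)\Big)\tag{6}$$

is the $j$-th coordinate of the selected atom. This network is regular and has depth three and $O(dm)$ gates. The only error comes from rounding the first coordinate.

**Part (III).** Round $\nu$ to a grid of mesh $\delta/\sqrt d$. This costs at most $\delta/2$ and leaves at most $(C\sqrt d/\delta)^d$ atoms. Apply (II) with error $\delta/2$.

**Part (I).** Rescale the source so that $\epsilon=1$. Let $B$ be a power of two of order $CJd/\delta^2$. The density $f$ of $z_1$ satisfies $f\le1$ and $\int|f'|\le1$. It is therefore within $L^1$ distance $1/B$ of its histogram on bins of length $1/B$.

Under the histogram, the binary digits of the position within a bin are fair, independent, and independent of the bin. The bin determines $\iota$, except on at most $J$ bins. Hence $\iota$ and the first $Bs$ such digits are within total variation $O(J/B)$ of a pair consisting of $\iota$ and independent fair bits.

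Outside a set of probability $1/B$, we have $|z_1|\le R+\sqrt{2\log(2B)}$. On that range, successive comparisons extract these digits with $O(Bs+\log R)$ regular threshold gates.

Use the digits to run $B$ copies of the generator. Output coordinates $2,\dots,d$ of the first sample whose first coordinate lies in $I_\iota$, and output zero if there is none. Selection is implemented by thresholds and by ReLUs as in (6). The generator and selection thresholds see finitely many argument values, so a small shift makes them regular.

With independent fair bits, the failure probability is $\sum_j\pi_j(1-\pi_j)^B\le J/B$. Given success and $\iota=j$, the selected sample has law $\nu$ conditioned on $I_j$. The total $W_2$ error is thus at most $\delta/8+O(\sqrt{dJ/B})\le\delta/2$. The network has polynomial size. ∎

### A.4 Structure of the Least-Favorable Distributions

Rescale space so that $\epsilon=1$, and let $\beta_k$ denote the original value of $\lambda_k\epsilon$. Let $R$ be as in Theorem 4; such an $R$ exists for every instance. Put $n=n_0+n_1$ here and in Appendix A.6. The calculation below uses the Gibbs form of Sinkhorn worst-case distributions [2].

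**Lemma 4.** *Problem (1) has a unique maximizer. The density of $\mathbb P_0^\star$ is $\phi e^U$, where*

$$U=v_1+\Lambda(v_0-v_1),\qquad v_k=\log\sum_ie^{v_{k,i}},\qquad v_{k,i}(z)=\langle x_{k,i},z\rangle-\tfrac12|x_{k,i}|^2+u_{k,i}-\log n_k .$$

*The constants satisfy $|u_{k,i}|\le3nR^2$. The function $\Lambda$ is convex with $0<\Lambda'<1$, and is given by*

$$\Lambda(s)=2\log t+\frac t{\beta_1},\qquad\text{where }t>0\text{ solves }\ s=2\log t+\frac t{\beta_1}-\frac1{\beta_0t}.\tag{7}$$

*In particular, $U$ is $R$-Lipschitz. The symmetric statement holds for $\mathbb P_1^\star$.*

*Proof.* Put $\phi_{k,i}=\phi(\cdot-x_{k,i})/n_k$. Up to a constant, (1) is the maximization of

$$\mathcal J=2\int\sqrt{p_0p_1}-\sum_{k,i}\beta_k\int\pi_{k,i}\log\frac{\pi_{k,i}}{\phi_{k,i}},\qquad p_k=\sum_i\pi_{k,i},$$

over $\pi_{k,i}\ge0$ with $\int\pi_{k,i}=1/n_k$. For $q_0,q_1>0$ define

$$\Psi(q_0,q_1)=\max_{p_0,p_1\ge0}\Big\{2\sqrt{p_0p_1}-\sum_k\beta_kp_k\big(\log\tfrac{p_k}{q_k}-1\big)\Big\}.$$

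The objective in this maximum is strictly concave. Its first-order conditions give

$$p_0=q_0e^{1/(\beta_0t)},\qquad p_1=q_1e^{t/\beta_1},\qquad p_0=t^2p_1,\tag{8}$$

where $t$ solves (7) with $s=\log(q_0/q_1)$. Moreover $q_k\,\partial\Psi/\partial q_k=\beta_kp_k$, and

$$\sum_k\beta_kq_k\le\Psi\le\sum_k\beta_ke^{1/\beta_k}q_k .$$

The lower bound follows by taking $p_k=q_k$, and the upper bound from $2\sqrt{p_0p_1}\le p_0+p_1$.

Now set $q_k=\sum_ie^{u_{k,i}}\phi_{k,i}$ and

$$\mathcal E(u)=\int\Psi(q_0,q_1)-\sum_{k,i}\beta_ku_{k,i}/n_k.$$

By the bounds on $\Psi$, this function is differentiable and at least $\sum\beta_k|u_{k,i}|/n_k$. At $u_{k,i}=-1/\beta_k$ it is at most $\beta_0+\beta_1+2\le3R$. It therefore has a minimizer, which obeys the stated bound.

At this minimizer, define $p_k$ by (8) and put $\pi_{k,i}=p_ke^{u_{k,i}}\phi_{k,i}/q_k$. Stationarity says exactly that $\int\pi_{k,i}=1/n_k$. For every feasible family, the log-sum inequality gives $\mathcal J\le\mathcal E(u)-\beta_0-\beta_1$. Our family attains equality, and equality forces (8). This proves existence, uniqueness and the formula for $U$.

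Finally,

$$\Lambda'(s)=\frac{2t+t^2/\beta_1}{2t+t^2/\beta_1+1/\beta_0}$$

lies in $(0,1)$ and increases with $t$, hence with $s$. So $\Lambda$ is convex, and $\nabla U$ is a convex combination of the samples. ∎

### A.5 Proof of Theorem 3

Let $\nu_*$ be as in Lemma 3, and let $\mathcal J_\epsilon$ be the objective of (1), in the original scale. Define $\mathcal J_0$ by replacing $\mathcal S_\epsilon$ with $\frac12W_2^2$.

**Step 1: the limit problem.** Put

$$\omega_0(z)=\tfrac58|z|^2+\tfrac25,\qquad\omega_1(z)=\tfrac58\min_i|z-2y_i|^2+\tfrac25 .$$

If $|z|=1+s$, then $|z-2y_i|\ge|1-s|$ for every $i$. Expanding the product gives

$$\omega_0\omega_1\ge1+\big(\tfrac58s^2-\tfrac9{40}\big)^2.$$

Thus $\omega_0\omega_1=1$ only at the points $\frac25y_i$ and $\frac85y_i$. There $(\omega_0,\omega_1)$ equals $(\frac12,2)$ and $(2,\frac12)$, respectively.

With respect to any dominating measure, $2\sqrt{p_0p_1}\le\omega_0p_0+\omega_1p_1$. Also $W_2^2(\widehat{\mathbb P}_1,\mathbb P_1)\ge\int\min_i|z-2y_i|^2\,{\rm d}\mathbb P_1$. Together these give $\mathcal J_0\le4/5$. Equality is attained by the laws of $\xi Y$, with $Y\sim\nu_*$ and an independent $\xi\in\{\frac25,\frac85\}$ equal to $\frac25$ with probability $\frac45$ under $\mathbb P_0$ and $\frac15$ under $\mathbb P_1$.

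At any maximizer, all these inequalities are tight. Both measures are then supported on the at most $2n$ points above, and $\omega_0p_0=\omega_1p_1$, so $\mathbb P_0\le4\mathbb P_1$. Each support point is coupled to its unique nearest sample, so the direction of a draw from $\mathbb P_1$ has law $\nu_*$. Consequently ${\rm cap}_{\mathbb P_0}\le4\,{\rm cap}_{\nu_*}$.

**Step 2: convergence as $\epsilon\to0$.** Convolve a maximizer of $\mathcal J_0$ with $\mathcal N(0,\epsilon I)$. The affinity $\int\sqrt{{\rm d}\mathbb P_0{\rm d}\mathbb P_1}$ does not decrease. The transport cost grows by $d\epsilon/2$. The entropy term is at most $-\frac{d\epsilon}2\log(2\pi e\epsilon)$. Hence $\max\mathcal J_\epsilon\ge4/5-o(1)$.

In the other direction, the Gibbs inequality gives

$$\mathcal S_\epsilon\ge\tfrac{1-\sqrt\epsilon}2W_2^2-\tfrac{d\epsilon}2\log(2\pi\sqrt\epsilon).$$

The LFDs therefore have bounded second moments, and $\mathcal J_0(\mathbb P_0^\star,\mathbb P_1^\star)\to4/5$.

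Each of the three terms of $\mathcal J_0$ is weakly upper semicontinuous. So every weak limit point maximizes $\mathcal J_0$, and each term converges along the corresponding subsequence. In particular the second moment of $\mathbb P_0^\star$ converges, which gives convergence in $W_2$.

Thus, for all small $\epsilon$, $\mathbb P_0^\star$ is within $\delta_0/2$ of a limit law $\nu$. This law has at most $2n$ atoms, all of norm $2/5$ or $8/5$, and ${\rm cap}_\nu\le4\,{\rm cap}_{\nu_*}$.

**Step 3: the bounds.** A flow within $\delta_0$ of $\mathbb P_0^\star$ is within $\sqrt{\ell/d}$ of $\nu$. Theorem 1 with $M=2n$ and $n_0=1$, together with Lemma 3, gives both lower bounds. In (II) we use $\ell\le2r\log d$.

The Brenier potential from the source to $\nu$ is a maximum of at most $2n$ affine functions [7]. A maxout HyCNN of width one computes it, so $N_1\le2n$. Theorem 2(II) gives the bound on $N_2$ in (I).

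In (II), coordinatewise multiplication by the sign vectors $\sqrt d\,y(a)$ preserves problem (1) and permutes the points transitively. By uniqueness, $\mathbb P_0^\star$ is invariant under these maps, and so is $\nu$. Hence $\nu$ is the law of $\xi Y$, where $Y\sim\nu_*$ is independent of the two-valued variable $\xi$. Each sign of $Y$ is a parity of at most $d$ fair bits, and $O(\log d)$ more bits sample $\xi$ accurately enough. Theorem 2(I) gives $N_2\le d^C$. ∎

### A.6 Proof of Theorem 4

Two-block flows are closed under a common rescaling of source and target, so we take $\epsilon=1$. By symmetry, take $k=0$. Let $\mu$ and $p$ be the source and target densities. The letter $P$ denotes a quantity polynomially bounded in $n,d,R,1/\delta$, which may change between occurrences.

Both densities have the form $\phi e^U$ with $U$ being $R$-Lipschitz. Hence the conditional density of each coordinate given the preceding ones lies in

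$$\mathcal D=\{\text{densities proportional to }e^{-t^2/2+V(t)}:\ V\text{ is }R\text{-Lipschitz}\}.$$

Moving the conditioning point by a distance $\Delta$ changes that density by a factor of at most $e^{2R\Delta}$. Every $f\in\mathcal D$ satisfies $f(t+s)\le e^{-s^2/2}f(t)$ for $t\ge R$ and $s\ge0$, and symmetrically on the left. Therefore

$$\int_{|t|\ge R+s}f\le2e^{-s^2/2}.\tag{9}$$

**Lemma 5 (Conditional Distribution Functions).** *Let $b$ and $1/\zeta$ be polynomially bounded. For each of $\mu$ and $p$, and each $j$, a polynomial-size Boolean circuit computes, within $\zeta$, the conditional distribution function of coordinate $j$ at $t$ given $y_{<j}$. Its inputs are $t\in[-b,b]$ and $y_{<j}\in[-b,b]^{j-1}$, rounded to polynomially many bits.*

*Proof.* By (9), there is a cube $Q\supseteq[-b,b]^d$ of polynomial side length such that conditioning the remaining coordinates on $Q$ changes the answer by at most $\zeta/4$. On $Q$, all differences $|v_{0,i}-v_{1,i'}|$ are at most a polynomially bounded integer $S$.

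Let $\mathcal L$ consist of the affine functions

$$v_{1,i'}+\Lambda(s)+\Lambda'(s)\,(v_{0,i}-v_{1,i'}-s),$$

for all $i,i'$ and all integers $|s|\le S$. Their slopes have norm at most $R$. Since $\Lambda$ is convex and $0<\Lambda'<1$, each of them is at most $U$. On $Q$, their maximum is at least $U-1-\log n$. This follows because $v_k\le\max_iv_{k,i}+\log n$, and because the tangent at the nearest integer approximates $\Lambda$ within $1$.

The function $\tilde p=\phi\sum_{l\in\mathcal L}e^l$ is an unnormalized Gaussian mixture, and $w=p/\tilde p$ lies in $[1/|\mathcal L|,\,en]$ on $Q$. Let $\tilde{\mathbb E}$ denote expectation under $\tilde p$ conditioned on $y_{<j}$. This conditional law is an explicit Gaussian mixture, and by (9) we may take $Q$ large enough to have mass at least $1/2$ under it. The desired value is within $\zeta/4$ of

$$\frac{\tilde{\mathbb E}[\,w\,\mathbf 1_Q\,\mathbf 1\{y_j\le t\}\,]}{\tilde{\mathbb E}[\,w\,\mathbf 1_Q\,]} .$$

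The denominator is at least $1/(2|\mathcal L|)$. By Hoeffding's inequality, polynomially many samples estimate the ratio within $\zeta/4$, with failure probability $2^{-P}$ for any prescribed polynomial $P$.

This procedure runs in polynomial time. For $|s|\le P$, the root in (7) lies in $[1/P,P]$ and is found by bisection. The function $\log w$ and the logarithms of the mixture weights are $P$-Lipschitz in the point and in the parameters $x_{k,i},u_{k,i},\beta_k$. So polynomial precision suffices for those parameters and for the Gaussian samples.

Hard-wire the rounded parameters. By a union bound over all rounded inputs, one choice of the random bits works for every input [21]. For $\mu$, the same argument applies with $\tilde p=\mu$. ∎

**Lemma 6 (One-Dimensional Transport).** *Let $0<\eta<1/2$ and $b=R+1+\sqrt{2\log(8/\eta)}$. There are $m$, $1/\sigma$ and $1/\zeta$, polynomially bounded in $R$ and $1/\eta$, with the following property. Let $f_1,f_2\in\mathcal D$ have distribution functions $F_1,F_2$. Suppose the knots $t_1,\dots,t_m$ satisfy*

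$$|F_1(t_i)-F_2(-b+2bi/m)|\le\zeta .$$

*Then the function*

$$\Gamma(t)=-b+\frac{2b}m\sum_{i=1}^m\varsigma\Big(\frac{t-t_i}\sigma\Big)$$

*satisfies $f_2(\Gamma(t))\Gamma'(t)\ge(1-\eta)f_1(t)$ on a subset of $[-b,b]$ of $f_1$-probability at least $1-\eta$.*

*Proof.* In this proof $P$ is polynomial in $R$ and $1/\eta$. Let $\Gamma_*=F_2^{-1}\circ F_1$. Call $t$ *good* if

$$|t|\le b-1,\qquad|\Gamma_*(t)|\le b-1,\qquad f_1(t)\ge\frac\eta{8b},\qquad f_2(\Gamma_*(t))\ge\frac\eta{8b}.$$

By (9), the good points have $f_1$-probability at least $1-\eta$.

On $[-b,b]$, both log-densities are $2b$-Lipschitz, so both densities are at most $2eb$. Fix a good $t$. Within distance $1/(2b)$ of $t$ and of $\Gamma_*(t)$, respectively, $f_1$ and $f_2$ lie in $[1/P,P]$ and are $P$-Lipschitz. Hence, on an interval of radius $1/P$ around $t$, the derivative $\Gamma_*'=f_1/(f_2\circ\Gamma_*)$ lies in $[1/P,P]$ and is $P$-Lipschitz.

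Let $\Gamma_0(s)=-b+\frac{2b}m\#\{i:t_i\le s\}$. Take $s$ in that interval and $\zeta$ small. By the lower bound on $f_2$, a grid point $-b+2bi/m$ more than $P\zeta$ below $\Gamma_*(s)$ has $t_i<s$. One more than $P\zeta$ above it has $t_i>s$. Thus $|\Gamma_0-\Gamma_*|\le\Delta:=2b/m+P\zeta$ on the interval.

Since $|\Gamma_0|\le b$ everywhere, it follows that for all $s\in\mathbb R$,

$$\big|\Gamma_0(s)-\Gamma_*(t)-\Gamma_*'(t)(s-t)\big|\le\Delta+P(s-t)^2 .$$

The function $\Gamma$ is the convolution of $\Gamma_0$ with the symmetric logistic density of scale $\sigma$. Convolving the last inequality with this density and with its derivative gives

$$|\Gamma(t)-\Gamma_*(t)|\le\Delta+P\sigma^2,\qquad|\Gamma'(t)-\Gamma_*'(t)|\le C\Delta/\sigma+P\sigma.$$

Choose $\sigma$ inverse-polynomially small, and then $m$ and $\zeta$ so that $\Delta\le\sigma^2$. The claim follows from $f_2(\Gamma_*(t))\Gamma_*'(t)=f_1(t)$. ∎

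*Proof of Theorem 4.* Set $\eta=\delta/(4d)$. We define $G_1,\dots,G_d$ in order. For $z_{<j}\in[-b,b]^{j-1}$, let $G_j(z_{<j},\cdot)$ be the function of Lemma 6 with

$$f_1=\mu_j(\cdot\mid z_{<j}),\qquad f_2=p_j(\cdot\mid G_{<j}(z)).$$

Suitable knots are computed by a polynomial-size gate network, as follows. Threshold gates extract the leading binary digits of $z_{<j}$. A Boolean circuit then approximates $G_i(z)$ for $i<j$, using the rounded $z_i$ and the knots it has already produced. This is accurate because $G_i$ is $P$-Lipschitz in $z_i$. Finally, it finds the new knots by Lemma 5, applied on a polynomially larger interval and with a smaller tolerance, scanning a grid of inverse-polynomial mesh.

The knots defining $G_j$ are exactly the outputs of this network, also when $z_{<j}$ lies outside the cube. Rounding errors therefore do not accumulate across coordinates. The network is regular, and $G$ has the form (2).

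With $\mu$-probability at least $1-d\eta$, every coordinate falls in the set provided by Lemma 6. On this event, multiplying the $d$ inequalities gives

$$p(G(z))\prod_j\partial_jG_j(z)\ge(1-\eta)^d\mu(z).$$

Let $T_m$ be the polynomial-size flows from Proposition 1. They are diffeomorphisms, so a change of variables and dominated convergence give

$$1-{\rm TV}\big((T_m)_\#\mu,p\big)=\int\min\{\mu,\ (p\circ T_m)\det\nabla T_m\}\ \longrightarrow\ \int\min\Big\{\mu,\ (p\circ G)\prod_j\partial_jG_j\Big\}.$$

The limit is at least $(1-d\eta)^2\ge1-\delta/2$. Any sufficiently late member of the sequence proves the theorem. ∎
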